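# On list sizes and KL separation for Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the graphs that can occur in a KL ball of Gaussian distributions. The candidates are inverse covariance matrices with diagonal entries at most $h$ and nonzero off-diagonal entries of magnitude at least $\kappa h$. Jog and Loh showed that omitting one edge of such a model costs at least $\delta=-\frac12\log(1-\kappa^2)$, but that the cost of omitting many edges can stay bounded. We show that a cost of $\delta$ per edge is nevertheless correct for the purpose of counting. Around any nondegenerate centered Gaussian, the KL weight enumerator of the signed graphs is at most that of ternary Hamming space scaled by $\delta$, and equality can occur. For fixed $\kappa$ and $K$, the largest number of graphs on $p$ vertices in a ball of radius $K$ has exact order $p^{2\lfloor K/\delta\rfloor}$. Neither result assumes a bound on degrees or condition numbers. When the arguments of the divergence are exchanged and $\kappa\le 1/2$, the exponent of $p$ grows exponentially in $K$.

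## I. Introduction

A Gaussian graphical model is often fitted in order to interpret its graph, so it matters how many other graphs would describe the same distribution about equally well. Much of the theory of model selection concerns conditions under which a single graph can be identified from data [2]–[5]. When the fit is only accurate to within some tolerance in KL divergence, the natural object is the list of all graphs that meet the tolerance.

Jog and Loh [1] proved that a model which omits a true edge of normalized strength at least $\kappa$ has divergence at least $\delta=-\frac12\log(1-\kappa^2)$ from the truth. In coding terms, this is a minimum distance bound. They then asked whether the bound grows with the number of omitted edges. If each edge discrepancy cost a further $\delta$, the graphs within divergence $K$ would lie in a Hamming ball of radius $\lfloor K/\delta\rfloor$, and there would be $O(p^{2\lfloor K/\delta\rfloor})$ of them. Their counterexample rules out this argument: it has arbitrarily many discrepancies at divergence $\frac12\log2$.

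In this paper, we ask whether the conclusion of the argument survives. We show that it does, with exactly the same exponent, provided the edges of every candidate have strength at least $\kappa$. A KL ball may have unbounded Hamming diameter, but up to a constant factor it contains no more graphs than the corresponding Hamming ball. We also prove a version of this comparison with no constant factor, in the form of an inequality between weight enumerators. The constant $\delta$ of [1] thus governs every radius, and it cannot be improved.

Several lines of work are related. Wang, Wainwright and Ramchandran [4] construct ensembles of nearby Gaussian models for use in Fano's inequality. Vats and Moura [6] give necessary sample sizes for estimators that output a list of graphs, and Scarlett and Cevher [7] do so for approximate recovery of Ising models. Those arguments exhibit many graphs that are hard to tell apart, whereas our main task is to limit how many there can be.

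Our proofs use successive Bregman projections [9], a classical tool for fitting Gaussian graphical models [10]. Describing a point by the mistakes of an online learner is the idea behind Zhang's covering number bounds [11]. Such Euclidean bounds lead to polynomial counts, but do not identify the exponent. The recursion behind Theorem 1 is analogous to the coordinatewise bound on Gaussian sums over a lattice used by Klein [12]. To our knowledge, neither the enumerator inequality nor the exact exponent was previously known.

Section II sets up the problem. Section III states the enumerator inequality, the list size bounds, and a consequence for choosing among fully specified models. Section IV extends the exponent to a scale-invariant class, and shows that the bounds fail for the reversed divergence and for Ising models. Section V lists open questions. Proofs are in the appendices.

**Notation:** Logarithms are natural. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $x_+=\max\{x,0\}$. A *pair* $ij$ is a two-element subset of $\{1,\dots,p\}$, where $p\ge2$, and $N=\binom p2$ is the number of pairs. The matrix $E_{ij}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. The symbols $c,C$ denote positive absolute constants, and $c_k,C_k$ denote positive constants depending only on $k$.

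## II. Background and problem setup

For a $p\times p$ matrix $\Theta\succ0$, let $q_\Theta$ be the centered Gaussian distribution with covariance $\Theta^{-1}$. Its graph consists of the pairs with $\Theta_{ij}\neq0$. Its *signed graph* is the vector $(\operatorname{sgn}\Theta_{ij})\in\{-1,0,1\}^N$. Any upper bound on the number of signed graphs also bounds the number of graphs. We abbreviate

$$
\Delta(A,B):=KL(q_A\|q_B)=\tfrac12\left[\operatorname{tr}(A^{-1}B)-p-\log\det(A^{-1}B)\right]. \tag{1}
$$

Fix $0<\alpha<h$. Following [1], the candidate models form the class

$$
\Omega_\infty(\alpha,h)=\{\Theta\succ0:\ \Theta_{ii}\le h\text{ for all }i;\ \ \Theta_{ij}=0\text{ or }|\Theta_{ij}|\ge\alpha\text{ for all }i\ne j\}.
$$

Some minimum edge strength is needed, since otherwise every graph occurs arbitrarily close to the identity matrix. Let $\psi(x)=\log\cosh x$, and set

$$
\kappa=\frac\alpha h,\qquad w=\operatorname{artanh}\kappa,\qquad \delta=\psi(w)=\frac12\log\frac1{1-\kappa^2},\qquad \delta_0=\psi(w/2).
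$$

We have $\delta\ge\kappa^2/2$ and $\delta/4\le\delta_0\le\delta/2$.

The center $\Theta^*\succ0$ of a ball is arbitrary and need not belong to the class. For a set $F$ of pairs and a pattern $\sigma\in\{-1,0,1\}^F$, define

$$
D(\sigma)=\inf\{\Delta(\Theta^*,\Theta):\ \Theta\in\Omega_\infty(\alpha,h),\ \operatorname{sgn}\Theta_{ij}=\sigma_{ij}\text{ for all }ij\in F\},
$$

with $\inf\emptyset=\infty$. The *list size* $M_p(K)$ is the maximum, over $\Theta^*\succ0$, of the number of signed graphs of matrices $\Theta\in\Omega_\infty(\alpha,h)$ with $\Delta(\Theta^*,\Theta)\le K$.

Corollary 1 of [1] states that $\Delta(\Theta^*,\Theta)\ge\delta$ if $\Theta^*\in\Omega_\infty(\alpha,h)$ and $\Theta$ lacks one of its edges. Both matrices in the counterexample of [1, Section IV] belong to $\Omega_\infty(1/2,2)$. Restricting the candidates to the class therefore does not restore a bound on Hamming distance.

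## III. Main results and consequences

Our first result controls all sign patterns at once.

**Theorem 1.** *For every $\Theta^*\succ0$, every set $F$ of pairs, and every $\beta>0$,*

$$
\sum_{\sigma\in\{-1,0,1\}^F}e^{-\beta D(\sigma)}\ \le\ \left(1+2e^{-\beta\delta}\right)^{|F|}. \tag{2}
$$

*Equality holds for all $\beta$ when $\Theta^*=hI$ and $F$ is a matching.*

**Remark:** The right side of (2) is the value the sum would take if $D(\sigma)$ were $\delta$ times the Hamming distance from a fixed pattern. The termwise comparison is false by [1], but the summed comparison is true. If $F$ is one edge of a matrix $\Theta^*\in\Omega_\infty(\alpha,h)$, letting $\beta\to\infty$ recovers the one-edge bound of [1] for candidates in the class.

**Remark:** The center may depend on data. If $n$ observations have an invertible empirical covariance matrix $\widehat\Sigma$, take $\Theta^*=\widehat\Sigma^{-1}$ and $\beta=n$. Then (2) says that the likelihoods of all signed graphs, each maximized within the class, sum to at most $(1+2e^{-n\delta})^N$ times the unrestricted maximum likelihood. This holds for every such data set.

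**Corollary 1.** *For $0<x\le|F|$, at most $(2e|F|/x)^x$ patterns on $F$ satisfy $D(\sigma)\le x\delta$.*

**Remark:** Let $F$ consist of $d$ true edges. There are $2^d$ ways to delete some of these edges and retain the others. By Corollary 1 with $x=d/5$, fewer than $1.94^d$ of them can be realized in the class at divergence at most $d\delta/5$. The linear growth considered in [1] therefore holds for all but an exponentially small fraction of deletion patterns.

For a fixed radius, Corollary 1 gives $M_p(K)=O(p^{2K/\delta})$. The true exponent is a step function of $K$, and the next theorem also describes the approach to each step.

**Theorem 2.** *Write $K=(k+1-\varepsilon)\delta$, where $k=\lfloor K/\delta\rfloor\ge0$ and $0<\varepsilon\le1$.*

*(a) For all $p\ge4k+4$,*

$$
c_k\,\frac{\kappa^2}{\delta}\,N^k\min\{N,1/\varepsilon\}\ \le\ M_p(K)\ \le\ C_k\,N^k\min\{N,1/\varepsilon\}. \tag{3}
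$$

*The same bounds hold for unsigned graphs.*

*(b) If $\kappa$ and $K$ are fixed and $K-k\delta<\delta_0$, then*

$$
M_p(K)=\bigl(1+O(1/p)\bigr)\,2^k\binom Nk .
$$

*This fails at $K=k\delta+\delta_0$. Moreover, $M_p(K)=1$ if and only if $K<\delta_0$.*

**Remark:** For fixed $\kappa$, there are three regimes. Below $\delta_0$, a ball contains at most one graph. Between $\delta_0$ and $\delta$, the list size is bounded independently of $p$, and for large $p$ it has order $1/\varepsilon$ at radius $(1-\varepsilon)\delta$. From $\delta$ onward, each further $\delta$ multiplies the list size by a factor of order $p^2$. The two sides of (3) match uniformly in $\kappa$ as long as $\kappa$ stays away from $1$.

Inequality (2) is suited to union bounds. We illustrate this with candidates whose parameters are known, as in the known-weights problem for Ising models in [8].

**Corollary 2.** *Let $\Lambda\ge9$. Suppose $\Theta_1,\dots,\Theta_R\in\Omega_\infty(\alpha,h)$ are known, have distinct signed graphs, and satisfy $\Theta_l\preceq\Lambda\Theta_m$ for all $l,m$. Given $n$ independent samples from one of the distributions $q_{\Theta_m}$, maximum likelihood identifies it with probability at least $1-1/p$ whenever*

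$$
n\ \ge\ C\,\frac{\Lambda}{\log\Lambda}\cdot\frac{\log p}{\delta}.
$$

*Conversely, suppose $\kappa\le1/2$ and $9\le\Lambda\le\kappa^2\sqrt p$. Then there is such a family for which every method with worst-case error probability at most $1/2$ needs $n\ge\Lambda\log p/(256\,\delta\log\Lambda)$.*

**Remark:** The sample size does not depend on $R$ or on the degrees of the graphs. Only the conditioning of the candidates relative to one another enters. This is not a strengthening of [1, Corollary 2] or of [5], which impose sparsity but allow unknown parameters.

## IV. Extensions and counterexamples

The one-edge bound in [1, Theorem 2] depends only on partial correlations. This suggests the larger, scale-invariant class

$$
\Omega(\kappa)=\left\{\Theta\succ0:\ \Theta_{ij}=0\text{ or }|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\text{ for all }i\ne j\right\}.
$$

Requiring an edge of a given sign is no longer a convex constraint, but the exponent is unchanged.

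**Theorem 3.** *Fix $\kappa\in(0,1)$ and $K\ge0$. For every $\Theta^*\succ0$, the matrices $\Theta\in\Omega(\kappa)$ with $\Delta(\Theta^*,\Theta)\le K$ have at most $C(\kappa,K)\,p^{2\lfloor K/\delta\rfloor}$ distinct graphs. This order is attained at $\Theta^*=I$ as $p\to\infty$.*

The order of the arguments of the divergence, on the other hand, is essential. Define $M_p^{\mathrm{rev}}(K)$ in the same way as $M_p(K)$, but with the constraint $\Delta(\Theta,\Theta^*)\le K$. These are the balls that appear in Fano's inequality.

**Theorem 4.** *Let $\kappa\le1/2$ and $K>0$, and put $m=\lfloor(e^{2K}-1)/(4\kappa^2)\rfloor$. Then*

$$
\binom{p-1}{m}\ \le\ M_p^{\mathrm{rev}}(K)\ \le\ M_p\!\left(\tfrac e2\,(e^{2K}-1)\right).
$$

*In particular, for fixed $\kappa$ and $K$, the exponent of $p$ lies between $m$ and $2e(e^{2K}-1)/\kappa^2$.*

Finally, a minimum edge strength alone gives no polynomial bound for Ising models. The following example is a form of the dense ferromagnet constructions in [7], [8].

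**Example.** Let $p$ be even, and let $G$ be any graph containing a fixed copy of $K_{p/2,p/2}$. The Ising model on $G$ with coupling $\alpha>0$ is $q_G(x)=e^{-2\alpha\operatorname{cut}_G(x)}/Z_G$, where $\operatorname{cut}_G(x)$ counts the edges whose endpoints disagree.

A set of $s\le p/2$ vertices has at least $sp/2-s^2/2\ge sp/4$ outgoing edges, so $2\le Z_G\le2(1+e^{-\alpha p/2})^p$. Since $q_{K_p}/q_G\le Z_G/Z_{K_p}$ pointwise, we obtain $KL(q_{K_p}\|q_G)\le pe^{-\alpha p/2}$. For fixed $\alpha$, a ball of vanishing radius thus contains $2^{p(p-2)/4}$ graphs.

## V. Discussion

KL divergence does not control the Hamming distance between Gaussian graphical models. When all candidate edges have a minimum strength, it does control the number of competing graphs, at the rate predicted by the one-edge bound of [1].

Several questions remain. We have not determined the leading constant of $M_p(K)$ when $K-k\delta\ge\delta_0$, nor the exact exponent in Theorem 4. We do not know whether (2) holds unchanged for $\Omega(\kappa)$. It would also be useful to find conditions under which Corollary 2 extends to candidates with unknown parameters.

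## References

[1] V. Jog and P.-L. Loh, "On model misspecification and KL separation for Gaussian graphical models," *Proc. IEEE ISIT*, 2015. arXiv:1501.02320.

[2] N. Meinshausen and P. Bühlmann, "High-dimensional graphs and variable selection with the Lasso," *Ann. Statist.*, vol. 34, 2006.

[3] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electron. J. Statist.*, vol. 5, 2011.

[4] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," *Proc. IEEE ISIT*, 2010.

[5] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," *Proc. COLT*, 2020. arXiv:1703.04886.

[6] D. Vats and J. M. F. Moura, "Necessary conditions for consistent set-based graphical model selection," *Proc. IEEE ISIT*, 2011.

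[7] J. Scarlett and V. Cevher, "On the difficulty of selecting Ising models with approximate recovery," arXiv:1602.03647, 2016.

[8] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Comput. Math. Math. Phys.*, vol. 7, 1967.

[10] T. P. Speed and H. T. Kiiveri, "Gaussian Markov distributions over finite graphs," *Ann. Statist.*, vol. 14, 1986.

[11] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[12] P. Klein, "Finding the closest lattice vector when it's unusually close," *Proc. ACM-SIAM SODA*, 2000.

[13] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

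## Appendix A. Proof of Theorem 1

Multiplying both arguments of $\Delta$ by the same positive scalar does not change it. We therefore take $h=1$ and $\alpha=\kappa$ in all the appendices.

We need three lemmas. For $A\succ0$, let

$$
z_{ij}(A)=\operatorname{artanh}\frac{A_{ij}}{\sqrt{A_{ii}A_{jj}}}.
$$

The case $B_{ij}=0$ of the first lemma is the one-edge bound of [1].

**Lemma 1.** *For $A,B\succ0$ and every pair $ij$, we have $\Delta(A,B)\ge\psi\bigl(z_{ij}(A)-z_{ij}(B)\bigr)$.*

*Proof.* By (1), $\Delta(A,B)$ also equals $KL(\mathcal N(0,B)\|\mathcal N(0,A))$. By data processing, we may replace $A$ and $B$ by their principal submatrices on $\{i,j\}$. After a common rescaling of coordinates,

$$
A=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad B=\begin{pmatrix}a^2&rab\\ rab&b^2\end{pmatrix},\qquad a,b>0.
$$

Put $y=ab(1-\rho r)/(1-\rho^2)$. Using $a^2+b^2\ge2ab$ and then $y-1\ge\log y$, we get

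$$
\Delta(A,B)\ \ge\ y-1-\log(ab)-\frac12\log\frac{1-r^2}{1-\rho^2}\ \ge\ \log\frac{1-\rho r}{\sqrt{(1-\rho^2)(1-r^2)}} .
$$

The last expression is $\psi(\operatorname{artanh}\rho-\operatorname{artanh}r)$. In dimension two, equality holds when $a=b$ and $y=1$. ∎

The second lemma is the standard Pythagorean inequality [9].

**Lemma 2.** *Let $\mathcal C\neq\emptyset$ be the intersection of the positive definite cone with a closed convex set. For $A\succ0$, the function $\Delta(A,\cdot)$ has a unique minimizer $B$ on $\mathcal C$, called the projection of $A$ onto $\mathcal C$. It satisfies*

$$
\Delta(A,\Theta)\ge\Delta(A,B)+\Delta(B,\Theta)\qquad\text{for all }\Theta\in\mathcal C .
$$

*Proof.* The function is strictly convex, and its sublevel sets are compact subsets of the cone, so $B$ exists and is unique. By (1),

$$
\Delta(A,\Theta)-\Delta(A,B)-\Delta(B,\Theta)=\tfrac12\operatorname{tr}\left[(A^{-1}-B^{-1})(\Theta-B)\right].
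$$

This is the derivative of $\Delta(A,\cdot)$ at $B$ in the direction $\Theta-B$, which is nonnegative. ∎

Next, recall that $\cosh y=\prod_{l\ge1}(1+a_ly^2)$, where $a_l=4/((2l-1)^2\pi^2)$. Thus $\psi(y)$ is a concave function of $y^2$ that vanishes at zero, and

$$
\psi(xy)\ge x^2\psi(y)\qquad\text{for }0\le x\le1. \tag{4}
$$

**Lemma 3.** *Let $\beta>0$ and $\varphi=e^{-\beta\psi}$. For every real $u$,*

$$
\varphi(u)+\varphi\bigl((w-u)_+\bigr)+\varphi\bigl((w+u)_+\bigr)\le1+2\varphi(w).
$$

*Proof.* By symmetry, assume $u\ge0$. For $u\ge w$, the claim holds because $\varphi$ decreases on $[0,\infty)$. For $u\le w$, we first prove the Gaussian analogue

$$
\sum_{n=-1}^{1}e^{-b(x-n)^2}\le1+2e^{-b}\qquad(b>0,\ 0\le x\le1). \tag{5}
$$

The left side equals $e^{-bx^2}(1+2e^{-b}\cosh2bx)$. If $b\le1/2$, then $\cosh2bx\le e^{2b^2x^2}\le e^{bx^2}$, which gives (5).

Suppose $b>1/2$. Poisson summation gives

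$$
\sum_{n\in\mathbb Z}e^{-b(x-n)^2}=\sqrt{\frac\pi b}\sum_{l\in\mathbb Z}e^{-\pi^2l^2/b}\cos(2\pi lx)\le\sum_{n\in\mathbb Z}e^{-bn^2}.
$$

For $n\ge2$, the terms $\pm n$ on the left sum to $2e^{-bn^2}e^{-bx^2}\cosh(2bnx)$. This is at least $2e^{-bn^2}$, because (4) gives

$$
\psi(2bnx)\ge x^2\psi(4b)\ge x^2(4b-\log2)\ge bx^2.
$$

Subtracting the terms with $|n|\ge2$ from both sides proves (5).

Now let $V=\sum_la_l\Gamma_l$, where the $\Gamma_l$ are independent Gamma variables with shape $\beta$ and scale $1$. Since $\sum_l a_l<\infty$, we have $0<V<\infty$ almost surely. Moreover,

$$
\mathbb E\,e^{-Vy^2}=\prod_l(1+a_ly^2)^{-\beta}=\varphi(y).
$$

Apply (5) with $b=Vw^2$ and $x=u/w$, and take expectations. ∎

We now construct the *projection tree*. For each pair, define

$$
\mathcal C_{ij}^0=\{\Theta\succ0:\Theta_{ij}=0\},\qquad \mathcal C_{ij}^{\pm1}=\{\Theta\succ0:\pm2\Theta_{ij}\ge\kappa(\Theta_{ii}+\Theta_{jj})\}.
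$$

Lemma 2 applies to these sets. A matrix $\Theta\in\Omega_\infty(\kappa,1)$ belongs to $\mathcal C_{ij}^s$ for $s=\operatorname{sgn}\Theta_{ij}$. By the AM–GM inequality, $\pm z_{ij}\ge w$ on $\mathcal C_{ij}^{\pm1}$.

Order the pairs of $F$, and label the root of a ternary tree of depth $|F|$ by $\Theta^*$. Suppose a node at depth $t-1$ has label $A$, and $ij$ is the $t$-th pair. Label its children by the projections of $A$ onto the three sets $\mathcal C_{ij}^s$. The branch from $A$ to a child $B$ has *cost* $\Delta(A,B)$.

Leaves correspond to patterns $\sigma$. Let $\operatorname{cost}(\sigma)$ be the total cost of the path to $\sigma$. A candidate $\Theta$ with pattern $\sigma$ lies in every set used along this path. Repeated use of Lemma 2 gives $\Delta(\Theta^*,\Theta)\ge\operatorname{cost}(\sigma)$, so

$$
D(\sigma)\ge\operatorname{cost}(\sigma). \tag{6}
$$

At a node with $z_{ij}(A)=u$, Lemma 1 bounds the three branch costs below by $\psi(u)$, $\psi((w-u)_+)$ and $\psi((w+u)_+)$. By Lemma 3, the three values of $e^{-\beta\cdot\text{cost}}$ sum to at most $1+2e^{-\beta\delta}$. Induction on the depth yields

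$$
\sum_\sigma e^{-\beta\operatorname{cost}(\sigma)}\le(1+2e^{-\beta\delta})^{|F|},
$$

and (2) follows from (6).

If $F$ is a matching, then $I+\kappa\sum_{ij\in F}\sigma_{ij}E_{ij}$ belongs to the class, and

$$
\Delta\Bigl(I,\ I+\kappa\sum_{ij\in F}\sigma_{ij}E_{ij}\Bigr)=\delta\sum_{ij\in F}|\sigma_{ij}|. \tag{7}
$$

This gives the reverse of (2) for $\Theta^*=I$. ∎

## Appendix B. Proof of Corollary 1

Choose $\beta>0$ so that $e^{-\beta\delta}=x/(2|F|)$. Each pattern being counted contributes at least $e^{-\beta\delta x}$ to (2). Their number is therefore at most

$$
(2|F|/x)^x\,(1+x/|F|)^{|F|}\le(2e|F|/x)^x. \qquad∎
$$

## Appendix C. Proof of Theorem 2

Use the projection tree with $F$ equal to the set of all pairs, and divide all costs by $\delta$. The values of $z_{ij}$ at two children of a node differ by at least $w$. Their distances from the value at the parent therefore sum to at least $w$. By Lemma 1 and (4), the normalized costs $a,a'$ of any two sibling branches satisfy

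$$
\sqrt a+\sqrt{a'}\ge1, \tag{8}
$$

$$
\max\{a,a'\}\ge\delta_0/\delta. \tag{9}
$$

Let $T(r)$ be the largest number of leaves of cost at most $r$ in a complete ternary tree of depth at most $N$ whose nonnegative costs satisfy (8). Then $T(r)=0$ for $r<0$, and $M_p(K)\le T(K/\delta)$ by (6).

**Step 1: The exponent.** Fix $0<\eta<1/2$. Call a node *settled* if one of its branches costs less than $\eta^2$. By (8), this branch is unique, and the other two each cost more than $(1-\eta)^2$. Call those two branches *deviations*.

Suppose $0\le r<(k+1)(1-\eta)^2$. A path of cost at most $r$ has at most $k$ deviations and visits at most $r/\eta^2$ unsettled nodes. It is determined by the depths of its deviations, a binary choice at each deviation, and the sequence of its choices at unsettled nodes. Padding that sequence to length $\lfloor r/\eta^2\rfloor$, we obtain

$$
T(r)\le3^{r/\eta^2}\sum_{j=0}^k2^j\binom Nj . \tag{10}
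$$

The $j$-th term bounds the number of paths with exactly $j$ deviations. Taking $\eta=1/(8k+8)$ gives

$$
T(k+3/4)\le B_kN^k, \tag{11}
$$

where $B_k$ depends only on $k$.

**Step 2: The upper bound in (a).** Consider the path that always takes a cheapest branch. Let $a_t$ be the cost of its $t$-th branch, and set $\varepsilon_t=\varepsilon+a_1+\dots+a_{t-1}$. Every other path leaves this one at some step $t$, through one of two side branches. By (8), each side branch costs at least

$$
\max\{1/4,\ 1-2\sqrt{a_t}\}.
$$

Out of a total budget $k+1-\varepsilon$, the amount remaining before step $t$ is $k+1-\varepsilon_t$. Only steps with $\varepsilon_t\le k+1$ matter, and they are of two kinds.

* If $a_t\le\varepsilon_t^2/16$, the budget remaining after a side branch is at most $k-\varepsilon_t/2\le k-\varepsilon/2$. There are at most $N$ such steps.
* If $a_t>\varepsilon_t^2/16$, the budget remaining after a side branch is at most $k+3/4$. In this case
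$$
\frac1{\varepsilon_t}-\frac1{\varepsilon_{t+1}}\ge\frac1{16+\varepsilon_t}\ge\frac1{k+17},
$$
so there are at most $(k+17)/\varepsilon$ such steps.

It follows that

$$
T(k+1-\varepsilon)\le1+2N\,T(k-\varepsilon/2)+\frac{2(k+17)}{\varepsilon}\,T(k+3/4).
$$

The middle term vanishes when $k=0$. Induction on $k$, together with (11), gives $T(k+1-\varepsilon)\le C_kN^k/\varepsilon$ for all $\varepsilon\in(0,1]$. Inequality (11) with $k+1$ in place of $k$ also gives $T(k+1-\varepsilon)\le B_{k+1}N^{k+1}$. This proves the upper bound in (3).

**Step 3: The lower bound in (a).** Split the vertices into sets $V_1,V_2$ of sizes $\lceil p/2\rceil,\lfloor p/2\rfloor$, and put

$$
m=\min\left\{\binom{|V_1|}2,\ \left\lfloor\frac{\kappa^2}{4\varepsilon\delta}\right\rfloor\right\}.
$$

We first find a ball of radius $(1-\varepsilon)\delta$ on $V_1$ containing $\max\{1,m\}$ graphs. If $m=0$, take the center $A=I$.

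Otherwise, let $H$ be the adjacency matrix of any graph with $m$ edges on $V_1$. Set $t=\kappa/(2m)$ and $A=(I-tH)^{-1}$. The eigenvalues of $tH$ lie in $[-1/2,1/2]$, where $-\log(1-x)\le x+x^2$. Since $\operatorname{tr}H=0$ and $\operatorname{tr}H^2=2m$, each of the $m$ edges $ij$ satisfies

$$
\begin{aligned}
\Delta(A,I+\kappa E_{ij})&=\delta-t\kappa-\tfrac12\log\det(I-tH)\\
&\le\delta-t\kappa+mt^2=\delta-\frac{\kappa^2}{4m}\le(1-\varepsilon)\delta .
\end{aligned}
$$

Now take $\Theta^*=A\oplus I$. By (7), we may add any matching of $k$ edges on $V_2$ at a further cost of $k\delta$. There are at least $c_kN^k$ such matchings. Since $\kappa^2/\delta\le2$,

$$
\max\{1,m\}\ge c\,\frac{\kappa^2}{\delta}\min\{N,1/\varepsilon\}.
$$

All the resulting unsigned graphs are distinct, which completes the proof of (a).

**Step 4: Part (b).** Let $r=K/\delta$. Choose $\eta\in(0,1/2)$ so small that

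$$
r<(k+1)(1-\eta)^2\qquad\text{and}\qquad r<k(1-\eta)^2+\delta_0/\delta .
$$

Among paths of cost at most $r$, those with fewer than $k$ deviations number $O(N^{k-1})$ by (10). There are none when $k=0$.

Suppose two distinct paths of cost at most $r$ each have $k$ deviations, at the same depths and with the same binary choices. The node where they first separate must be unsettled. By (9), one of them takes a branch there of cost at least $\delta_0/\delta$, in addition to its $k$ deviations. Its cost then exceeds $r$, a contradiction. Hence

$$
M_p(K)\le2^k\binom Nk+O(N^{k-1}),
$$

and $M_p(K)=1$ for $K<\delta_0$.

Conversely, by (7), the ball around $I$ contains all signed matchings with $k$ edges. Their number is

$$
\frac{p!}{(p-2k)!\,k!}=\bigl(1+O(1/p)\bigr)\,2^k\binom Nk .
$$

To see that $\delta_0$ is sharp, let $\rho=\tanh(w/2)$ and

$$
A=\frac{1-\rho\kappa}{1-\rho^2}\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
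$$

The $2\times2$ matrices $(1-\rho\kappa)I$ and $I+\kappa E_{12}$ belong to the class. By the equality case of Lemma 1, both give $\Delta(A,\cdot)=\delta_0$. Appending the identity on the other $p-2$ vertices and using (7), we get $M_p(\delta_0)\ge2$ and $M_p(k\delta+\delta_0)\ge(2-o(1))\,2^k\binom Nk$. ∎

## Appendix D. Proof of Corollary 2

**Sufficiency.** Suppose $\Theta_m$ is the true model. Let $e^{x_1},\dots,e^{x_p}$ be the eigenvalues of $\Theta_m^{-1}\Theta_l$, so that $x_i\le\log\Lambda$. Simultaneous diagonalization gives

$$
-\log\int\sqrt{q_{\Theta_m}q_{\Theta_l}}=\frac12\sum_i\psi(x_i/2),\qquad \Delta(\Theta_m,\Theta_l)=\frac12\sum_i(e^{x_i}-1-x_i).
$$

The ratio $\psi(x/2)/(e^x-1-x)$ extends to a positive continuous function on $\mathbb R$. It tends to $1/2$ as $x\to-\infty$, and is asymptotic to $xe^{-x}/2$ as $x\to\infty$. Since $xe^{-x}$ decreases for $x\ge1$, the ratio is at least $c\log\Lambda/\Lambda$ for all $x\le\log\Lambda$.

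Put $\beta=cn\log\Lambda/\Lambda$. Markov's inequality, applied to the square root of each likelihood ratio, bounds the error probability by

$$
\sum_{l\ne m}e^{-\beta\Delta(\Theta_m,\Theta_l)}\le(1+2e^{-\beta\delta})^N-1 .
$$

Here we used Theorem 1 with center $\Theta_m$, the distinctness of the signed graphs, and the fact that the term $l=m$ equals $1$. If $\beta\delta\ge4\log p$, the right side is at most $4Np^{-4}\le1/p$.

**Necessity.** We embed the sparse regression ensemble of [13] in the class. Let $\kappa\le1/2$, and let $Y=(X_1,\dots,X_{p-1})$ be centered Gaussian with inverse covariance

$$
B=(1-\kappa-\kappa^2)I+\kappa\mathbf 1\mathbf 1^{T}\succeq I/4 .
$$

For $S\subseteq\{1,\dots,p-1\}$, set $X_p=-\kappa\sum_{i\in S}X_i+W$, where $W$ is an independent standard normal variable. Writing $x=(y,x_p)$, the inverse covariance $\Theta_S$ of $X$ is given by

$$
x^T\Theta_Sx=y^TBy+\Bigl(x_p+\kappa\sum_{i\in S}x_i\Bigr)^2. \tag{12}
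$$

Its diagonal entries lie in $\{1-\kappa^2,1\}$, and its off-diagonal entries lie in $\{0,\kappa,\kappa+\kappa^2\}$. Thus $\Theta_S\in\Omega_\infty(\kappa,1)$. The neighborhood of vertex $p$ is $S$, so the graphs are distinct.

Restrict to sets of size $m$. Let $q_{\Theta^*}$ give $Y$ the same law and make $X_p$ independent of $Y$, with variance $v=1+4\kappa^2m$. Since $\mathbb E(\kappa\sum_{i\in S}X_i)^2\le4\kappa^2m$, the chain rule gives

$$
\Delta(\Theta_S,\Theta^*)=\frac12\left[\log v+\frac{1+\mathbb E(\kappa\sum_{i\in S}X_i)^2}{v}-1\right]\le\frac12\log(1+4\kappa^2m). \tag{13}
$$

For two such sets $S,S'$, we have $|\kappa(\mathbf 1_S-\mathbf 1_{S'})^Ty|\le\kappa\sqrt{8m}\,\sqrt{y^TBy}$. The triangle inequality applied to (12) then gives $\Theta_S\preceq(1+\kappa\sqrt{8m})^2\,\Theta_{S'}$.

Choose $m=\lfloor\Lambda/(32\kappa^2)\rfloor\ge1$. Then

$$
(1+\kappa\sqrt{8m})^2\le\Lambda,\qquad 1+4\kappa^2m\le\Lambda,\qquad \frac{\Lambda}{64\kappa^2}\le m\le\frac{\sqrt p}{32}.
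$$

By Fano's inequality and (13), an error probability of at most $1/2$ requires

$$
\frac n2\log\Lambda\ \ge\ \frac12\log\binom{p-1}m-\log2\ \ge\ \frac m2\log(16\sqrt p)-\log2\ \ge\ \frac m4\log p .
$$

Since $\kappa^2\le2\delta$, this gives $n\ge\Lambda\log p/(256\,\delta\log\Lambda)$. ∎

## Appendix E. Proof of Theorem 3

The lower bound follows from (7). For the upper bound, let $k=\lfloor K/\delta\rfloor$. Choose $0<\xi<w/3$ with $(k+1)\psi(w-2\xi)>K$, and put $\kappa'=\tanh(w-\xi)<\kappa$.

We first cover the edge constraint by finitely many half-spaces. By (1), there is $L=L(K)$ such that $\Delta(A,\Theta)\le K$ implies $A/L\preceq\Theta\preceq LA$. In that case, $t^*=\sqrt{\Theta_{jj}/\Theta_{ii}}$ is within a factor $L$ of $\sqrt{A_{jj}/A_{ii}}$.

Hence there is a grid of $J=J(\kappa,K)$ positive numbers, determined by $A$ and $ij$, such that every possible $t^*$ has a grid point $t$ with $\cosh\log(t/t^*)\le\kappa/\kappa'$. Note that

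$$
t\Theta_{ii}+\Theta_{jj}/t=2\sqrt{\Theta_{ii}\Theta_{jj}}\,\cosh\log(t/t^*).
$$

So every $\Theta\in\Omega(\kappa)$ with $\Delta(A,\Theta)\le K$ and $\Theta_{ij}\ne0$ lies in one of the $2J$ sets

$$
\{\Theta\succ0:\ \pm2\Theta_{ij}\ge\kappa'(t\Theta_{ii}+\Theta_{jj}/t)\}. \tag{14}
$$

Lemma 2 applies to these sets, and $|z_{ij}|\ge w-\xi$ on each of them.

Now fix a candidate $\Theta$ in the ball. Start from $A=\Theta^*$ and process the pairs in a fixed order. At the pair $ij$, put $u=|z_{ij}(A)|$ and update $A$ as follows.

1. If $u\le\xi$, predict a non-edge. If the prediction is right, keep $A$. Otherwise, project onto a set (14) containing $\Theta$.
2. If $u\ge w-2\xi$, predict an edge. If the prediction is right, keep $A$. Otherwise, project onto $\mathcal C_{ij}^0$.
3. If $\xi<u<w-2\xi$, project onto a set containing $\Theta$, chosen among $\mathcal C_{ij}^0$ and the sets (14).

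By Lemma 2, $\Delta(A,\Theta)\le K$ throughout, and the projections have total cost at most $K$. By Lemma 1, a wrong prediction costs at least $\psi(w-2\xi)$, so there are at most $k$ wrong predictions. Each step of the third kind costs at least $\psi(\xi)$.

Record the positions of the wrong predictions, the sets chosen at those positions, and the sequence of sets chosen at steps of the third kind. The procedure can be replayed from this record without knowing $\Theta$, and the replay reveals whether each pair is an edge. The number of graphs is therefore at most

$$
(2J+1)^{K/\psi(\xi)}\sum_{j=0}^k(2J)^j\binom Nj\le C(\kappa,K)\,p^{2k}. \qquad∎
$$

## Appendix F. Proof of Theorem 4

For the lower bound, use the matrices $\Theta_S$ of (12) with $|S|=m$. By (13), they all satisfy $\Delta(\Theta_S,\Theta^*)\le K$.

For the upper bound, let $g(b)=1/b-1+\log b\ge0$. We claim that

$$
b-1-\log b\le e\left(e^{g(b)}-1\right)\qquad\text{for all }b>0 .
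$$

The right side minus the left side is $be^{1/b}-e-b+1+\log b$. This vanishes at $b=1$, and its derivative $(1-1/b)(e^{1/b}-1)$ has the sign of $b-1$. The claim follows.

Let $b_1,\dots,b_p$ be the eigenvalues of $(\Theta^*)^{-1}\Theta$, so that $2\Delta(\Theta,\Theta^*)=\sum_ig(b_i)$. Since $e^x-1$ is superadditive on $[0,\infty)$,

$$
2\Delta(\Theta^*,\Theta)=\sum_i(b_i-1-\log b_i)\le e\sum_i\left(e^{g(b_i)}-1\right)\le e\left(e^{2\Delta(\Theta,\Theta^*)}-1\right).
$$

The reversed ball of radius $K$ is thus contained in the forward ball of radius $\frac e2(e^{2K}-1)$ with the same center. The stated bound on the exponent follows from Theorem 2 and $\delta\ge\kappa^2/2$. ∎
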